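# GENERIC IDENTIFIABILITY AND BAYESIAN NONPARAMETRIC INFERENCE FOR TRUNCATED AND CENSORED AUTOPSIES OF COHERENT SYSTEMS

Claude

*Autonomous unpublished manuscript*

When a coherent system fails, an autopsy records its age and the set of failed components. For independent, absolutely continuous component lifetimes, this paper determines the systems whose component distributions can be recovered on a bounded interval of ages from the failures in that interval. The positive results are for generic failure rates, which include almost all paths of gamma process priors and a residual set of smooth functions. The negative results hold for all failure rates bounded away from zero and infinity.

If only failures in a window $(\sigma,\tau)$, $\sigma>0$, are seen and the number of systems in service is unknown, generic identification holds exactly when no component is in series or in parallel with the rest and the system is not 2-out-of-$k$. For a life test stopped at $\tau$, with failure rates so bounded, the only exceptions are the systems with two or more parallel components and a single component in parallel with a 2-out-of-$(k-1)$ system. For every other system, the gamma process posterior from such a test contracts at rate $(\log n/n)^{1/3}$, in $L_1$ on compact subintervals of $(0,\tau)$, at prior-almost every truth.

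autopsy model \* coherent system \* completely random measure \* identifiability \* truncation \* censoring

## 1. Introduction

Dykstra and Laud (1981) obtained a prior on absolutely continuous lifetime distributions by taking the failure rate to be a gamma process. Ammann (1985) extended this construction to sums of an increasing and a decreasing process with independent increments. He applied it to censored observations of a series system, with the purpose of learning about the components. That application rests on the classical fact (Berman (1963)) that the time and cause of failure of a series system determine the distributions of its independent components.

For a system with redundancy, the corresponding observation is the failure time together with the set of components that have failed by then. Meilijson (1981) proved that such autopsy data identify continuous component distributions with common essential extrema, provided the incidence matrix of the minimal cuts has full rank. Nowik (1990) found the exact condition for mutually absolutely continuous distributions with atoms at their common lower endpoint: at most one component may belong to every cut. Antoine, Doss and Hollander (1993) showed that this condition is necessary for continuous, strictly increasing distributions, and gave a sufficient condition for analytic ones. Komarova (2013) treated second-price auctions and related models by differential equations, and Cherapanamjeri, Daskalakis, Ilyas and Zampetakis (2022) obtained finite-sample bounds for such auctions.

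The reliability results just described concern systems that are followed from age zero until they fail. A life test, however, has a finite duration, and field records may contain only the failures in some range of ages. The present paper classifies all coherent systems for both kinds of data. Completely random failure rates suggest the method. Their jumps are dense and never simultaneous, so that they satisfy no linear relation with continuous coefficients. This turns the differential equations of the model into an eigenvector problem on the cuts, which can be solved for all systems at once. The same reduction works for generic smooth failure rates. Only the true distributions are required to be generic. The competing ones may be any absolutely continuous distributions.

In Section 2, generic failure rates are defined and the eigenvector problem is solved.

Section 3 treats truncated data. Apart from three explicit classes of systems, the failures in an arbitrarily short window determine generic component distributions on that window. They therefore also determine the fraction of systems that failed unseen before it.

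Section 4 treats a life test of fixed duration, for failure rates bounded away from zero and infinity. Nowik's condition turns out to be insufficient, but exactly one further family of systems has to be excluded. For the remaining systems a Lipschitz inequality is proved at every generic truth.

Section 5 uses this inequality to obtain a contraction rate for gamma process priors of Ammann's form. It is also shown that, when all components have the same prior, Nowik's condition is necessary and sufficient for consistency at prior-almost every truth.

## 2. Coherent systems with generic failure rates

Let $E=\{1,\dots,k\}$ be the set of components. A *cut* is a set of components whose failure stops the system. Supersets of cuts are cuts, the empty set is not a cut, and every component belongs to a minimal cut. Write $D+i$ and $D-i$ for $D\cup\{i\}$ and $D\setminus\{i\}$. Let $1_D$ be the indicator vector of $D$, let $e_i=1_{\{i\}}$, and put $a(D)=\sum_{i\in D}a_i$ for any vector $a$.

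For a cut $D$, define
$$C(D)=\{i\in D: D-i\text{ is not a cut}\},\qquad A(D)=D\setminus C(D).$$
Thus $C(D)$ is the intersection of the minimal cuts contained in $D$. The cut is *fatal* if $C(D)\ne\emptyset$.

Component $i$ is a *series component* if $\{i\}$ is a cut, and a *parallel component* if $i\in C(E)$, that is, if it belongs to every cut. A *2-out-of-$m$ system*, $m\ge2$, works as long as two of its $m$ components work. A system is *elementary* if it is a 2-out-of-$m$ system in parallel with $k-m\ge0$ single components. Equivalently, $A(E)\neq\emptyset$ and $E-i$ is a minimal cut for each $i\in A(E)$.

The component lifetimes $Z_i$ are independent, with distribution functions $F_i$, densities $f_i$, survival functions $S_i=1-F_i$ and failure rates $h_i=f_i/S_i$. Put $F=(F_1,\dots,F_k)$ and $a_i=f_i/F_i$. Let $X$ be the system lifetime and let $\Delta=\{i:Z_i\le X\}$. The density of $(X,\Delta)$ at $(t,D)$ is
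$$g_D=\sum_{i\in C(D)}f_i\prod_{j\in D-i}F_j\prod_{j\notin D}S_j=\mu_D\,a(C(D)),\qquad \mu_D=\prod_{j\in D}F_j\prod_{j\notin D}S_j. \tag{2.1}$$
A second vector of absolutely continuous distributions is denoted by $\tilde F$, and the quantities derived from it carry a tilde.

If there is at most one parallel component, then for each $i$ there are fatal cuts $M_i$ and $D_i$ such that, for every $\tilde F$,
$$\tilde F_i(t)\ge\int_0^t\tilde g_{M_i},\qquad \tilde S_i(t)\ge\int_t^\infty\tilde g_{D_i}. \tag{2.2}$$
For $M_i$, take a minimal cut containing $i$. For $D_i$, take a minimal cut omitting $i$, or take $E$ if $i$ is the parallel component.

Fix $0<\tau<\infty$. Call $F$ *regular* if each $h_i$ is bounded away from zero and infinity on $[0,\tau]$. Call $F$ *generic* on an open interval $J\subset(0,\tau)$ if each $f_i$ is positive a.e. on $J$ and one of the following holds.

**(G1)** On $J$, each $h_i$ has one-sided limits and a dense set of jumps, and no two of the $h_i$ jump at the same time.

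**(G2)** $F$ is $C^{k+1}$ on $J$, and no nonzero polynomial in the derivatives $F_i^{(r)}$, $i\in E$, $0\le r\le k+1$, vanishes on a subinterval.

In the prior of Ammann (1985),
$$h_i(t)=Y_{i1}[0,t]+Y_{i2}(t,\infty), \tag{2.3}$$
where the $Y_{il}$ are independent completely random measures. Suppose that these have no fixed atoms and that each $Y_{i1}$ has infinitely many atoms in every subinterval of $(0,\tau)$. Independent measures of this kind have no common atoms, so $F$ is almost surely generic, through (G1).

Condition (G2) holds on a residual set of positive $C^k$ failure rates on $[0,\tau]$. To see this, fix a degree and a rational interval. The set of $F$ for which some polynomial of at most that degree, with coefficient vector of norm one, vanishes on that interval is closed. Now choose as many points in the interval as there are monomials. The determinant of the monomials at these points is a nonzero polynomial in the derivatives of $F$ there, and a small perturbation of $F$ makes its value nonzero. So the closed set has empty interior.

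Genericity is used only through the following lemma.

**Lemma 2.1.** *Let $F$ be generic on $J$. Let $z:J\to\mathbb R^k$ be locally absolutely continuous, with*
$$z'=\Psi(F,z)f,\qquad \ell(F,z)\cdot f=0\quad\text{a.e. on }J,$$
*where the entries of the matrix $\Psi$ and the vector $\ell$ are rational functions whose denominators do not vanish along the path. Then $\ell(F,z)=0$ on $J$.*

**Proof.** Under (G1), take both one-sided limits in $\ell\cdot f=0$ at a jump of $h_i$. This shows that the continuous function $\ell_i(F,z)$ vanishes on a dense set.

Under (G2), suppose that $\ell_1(F,z)\neq0$ on a subinterval. Solve for $f_1$ and differentiate $k$ times, substituting for $z'$ and $f_1$ each time. The $k(k+2)$ quantities in (G2) become rational functions of $F$, $z$ and $F_i^{(r)}$, $i\ge2$, $1\le r\le k+1$. These are only $k(k+2)-1$ variables, so the rational functions are algebraically dependent, contrary to (G2). ∎

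Call $j$ *exposed* if $C(D+j)=C(D)$ for some fatal cut $D$ not containing $j$. In that case
$$g_{D+j}=g_D\,F_j/S_j. \tag{2.4}$$
The next lemma takes the place of the rank condition of Meilijson (1981).

**Lemma 2.2.** *If there is at most one parallel component, the vectors $1_{C(D)}$, $D$ a cut, together with the vectors $e_j$, $j$ exposed, span $\mathbb R^k$.*

**Proof.** Let $b$ be orthogonal to all these vectors, and suppose that $b$ does not vanish on $A(E)$. Choose a smallest cut $D$ such that $b$ does not vanish on $A(D)$. For $i\in A(D)$, minimality gives $b(D-i)=b(C(D-i))=0$, so $b_i=b(D)$. Hence $b(D)\neq0$ and
$$b(D)=b(C(D))+|A(D)|\,b(D)=|A(D)|\,b(D).$$
Therefore $A(D)=\{j\}$ and $C(D)=D-j=C(D-j)$. Then $j$ is exposed although $b_j\ne0$, a contradiction. Thus $b$ is supported on $C(E)$, and $b(C(E))=0$ gives $b=0$. ∎

The classification rests on the following algebraic statement.

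**Lemma 2.3.** *Suppose that the system has no series component and is not elementary. Let $\lambda(D)=c+w(D)$, where $c\in\mathbb R$ and $w\in\mathbb R^k$, and put $N=\{i:w_i\ne0\}$. Let $T$ be a matrix such that*
$$T1_{C(D)}=\lambda(D)1_{C(D)}\ \text{ for every cut }D,\qquad Te_i=0\ \text{ for }i\notin N. \tag{2.5}$$
*If $N$ meets $A(E)$, there is a set $B\subset N$, $|B|\ge4$, such that $w$ is constant on $B$ and the $e_i$, $i\in B$, are eigenvectors of $T$ with a common eigenvalue.*

**Proof.** Call a cut $D$

- *closed* if it is a union of minimal cuts;
- *active* if it is closed and $A(D)$ meets $N$;
- *tame* if it is active, $A(D)\subset N$, and $D-i$ is a minimal cut for every $i\in A(D)$.

If $M$ is a minimal cut and $j\in N\setminus M$, then $M+j$ is active. Otherwise $M$ would be the only minimal cut in $M+j$, and $1_M$ would have the two eigenvalues $\lambda(M)$ and $\lambda(M+j)$.

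Let $D$ be tame, and write $A=A(D)$ and $m=|A|$. Since $D$ is closed, $m\ge2$. Applying $T$ to the identity $\sum_{i\in A}1_{D-i}=(m-1)1_D+1_{C(D)}$ gives
$$T1_D=(\lambda(D)-s)1_D+\frac1{m-1}\sum_{i\in A}w_ie_i,\qquad s=\frac{w(A)}{m-1}. \tag{2.6}$$

By hypothesis $E$ is active and not tame. Let $V$ be a smallest cut with these two properties. From now on only cuts contained in $V$ are considered, and $N$ and the rows and columns of $T$ are restricted to $V$. This preserves (2.5). Put
$$\lambda_0=\lambda(V),\qquad C_0=C(V),\qquad N_0=N\setminus C_0,\qquad y=T1_V.$$
By (2.5),
$$y=\lambda_01_M\quad\text{for every minimal cut }M\supset N_0. \tag{2.7}$$

*Step 1: a graph on $N_0$.* If a minimal cut $M$ omits two elements $i,j$ of $N$, then $M+i+j$ is active and not tame, so it equals $V$. Write $i\sim j$ when this happens.

If $x$ has a neighbour, then $V-x$ is active and hence tame. The set $A(V-x)$ consists of the neighbours of $x$, so there are $m\ge2$ of them. Take $D=V-x$ in (2.6), and let $j\sim x$. From $Te_j=T1_D-(\lambda(D)-w_j)1_{D-j}$,
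$$T_{xj}=0,\qquad T_{lj}=w_j-s+\frac{w_l\,I\{l\sim x\}}{m-1}\quad(l\ne x,j).$$
The vertex $j$ has at least one neighbour $l\ne x$. For any such $l$, the first equation with $l$ in place of $x$ gives $T_{lj}=0$. Hence
$$w_j=s\ \text{ if }l\not\sim x,\qquad w_j+\frac{w_l}{m-1}=s\ \text{ if }l\sim x.$$

The first alternative never occurs. If $m=2$, it would give the other neighbour of $x$ weight zero. If $m\ge3$, the second alternative and its counterpart with $j$ and $l$ interchanged give $w_j=(m-1)s/m$. So each of the $m$ nonzero weights equals $s$ or $(m-1)s/m$. Their sum is $(m-1)s$, so none equals $s$.

It follows that the graph consists of isolated vertices and disjoint complete graphs on at least three vertices. The weight $w$ is constant on each such clique $B$. For $|B|\ge4$ this has just been shown. If $|B|=3$, then $V\ne B$ because there is no series component. The cuts $V-x$, $x\in B$, then have the same nonempty set $C(V-x)=V\setminus B$, and so the same value of $\lambda$.

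*Step 2: the columns of $T$.* For $i$ in a clique, put $b_i=1/2$ and $\lambda_i=\lambda_0-2w_i$. The equations $T(e_i+e_j)=y-\lambda_i1_{V-i-j}$, taken around a triangle, give
$$Te_i=\tfrac12(y-\lambda_i1_V)+\lambda_ie_i. \tag{2.8}$$
For an isolated vertex $i$, put $b_i=1$ and $\lambda_i=\lambda_0-w_i$. A minimal cut $M$ omitting $i$ contains $N-i$, so $Te_i=y-\lambda_i1_M$. In both cases
$$T_{li}=b_i(y_l-\lambda_i)+\lambda_iI\{l=i\},\qquad i,l\in N_0. \tag{2.9}$$
Since $T1_{C_0}=\lambda_01_{C_0}$ vanishes on $N_0$, the sum of (2.9) over $i\in N_0$ equals $y_l$. Consequently,
$$y_l=y_j\ \text{ implies }\ \lambda_l=\lambda_j,\qquad j,l\in N_0. \tag{2.10}$$

*Step 3: suppose that there is a tame cut $D\neq V$.* Write $A=A(D)$ and $m=|A|$. Step 1, applied to the minimal cuts $D-i$, leaves two cases:

(i) $V\setminus D$ is disjoint from $N$;

(ii) $V=D+x$, and $A+x$ is a clique.

On $D$, the vector $y$ agrees with $T1_D$ in case (i) and, by (2.8), with $2T1_D-\lambda_x1_D$ in case (ii). By (2.6) there are a constant $y_*$ and $\gamma\in\{1,2\}$ such that
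$$y_l=y_*+\frac{\gamma\, w_l\,I\{l\in A\}}{m-1},\qquad l\in D. \tag{2.11}$$
Moreover, if $w$ has a constant value $\omega$ on $A$, then $y_l=\lambda(D)-\omega$ on $A$ in both cases.

Suppose that $R=C(D)\cap N_0$ is nonempty. By (2.10) and (2.11), $\lambda_i$ has a constant value $\lambda_*$ on $R$. Also
$$T1_R=\lambda(D)1_{C(D)}-\lambda_01_{C_0}. \tag{2.12}$$
By (2.9), row $l\in A$ of this equation reads $b(R)(y_l-\lambda_*)=0$. Thus $w$ has a constant value $\omega\ne0$ on $A$, with $\lambda_*=\lambda(D)-\omega$ and $y_*-\lambda_*=-\gamma\omega/(m-1)$. Row $l\in R$ reads $b(R)(y_*-\lambda_*)+\lambda_*=\lambda(D)$, that is,
$$-\frac{\gamma\, b(R)}{m-1}\,\omega=\omega.$$
This is impossible. Hence $R=\emptyset$, and the right side of (2.12) is zero.

In case (i), $N_0=A$ and $\lambda(D)=\lambda_0$. The graph has no edges, because for $i\in A$ the set $A(V-i)$ contains $V\setminus D$, so that $V-i$ is not tame. Since $V$ is closed, there is a minimal cut $M\not\subset D$. It omits at most one element of $A$ and contains none of the cuts $D-i$, so it omits some $z\in C(D)$. Row $z$ of (2.12) gives $\lambda_0=0$. If $M\supset A$, then $y=0$ by (2.7), whereas (2.11) gives $y_l\ne y_z$ for $l\in A$. If $M$ omits $j\in A$, then $M$ and $D-j$ have the same intersection with $N$, and
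$$-w_j1_M=T1_M=T1_{D-j}=-w_j1_{D-j},$$
contrary to $M\not\subset D$. So case (i) cannot occur.

In case (ii), $N_0$ is the clique $B=A+x$, and $y_l=\lambda_0-2\omega$ on $A$. By (2.7), no minimal cut contains $B$. The minimal cuts are therefore the sets $V-i-j$ with distinct $i,j\in B$, and $C(D)=C_0=V\setminus B$. Since $\lambda(D)\ne\lambda_0$, (2.12) gives $V=B$. There is no series component, so $|B|\ge4$. The vectors $1_{B-i-j}$ span $\mathbb R^B$ and are eigenvectors of the original matrix $T$ with a common eigenvalue. This is the conclusion of the lemma.

*Step 4: suppose that there is no tame cut $D\ne V$.* Then $V-j$ is a minimal cut for every $j\in N_0$. As $V$ is not tame, some minimal cut $M$ omits an element $z\notin N$. This cut contains $N_0$, so $y=\lambda_01_M$. Summing $Te_j=y-\lambda_j1_{V-j}$ over $N_0$ gives
$$(|N_0|-1)\lambda_01_M+\lambda_01_{C_0}=\sum_{j\in N_0}\lambda_j1_{V-j}.$$
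Row $z$ gives $\sum_j\lambda_j=0$. Row $j$ then gives $\lambda_j=-(|N_0|-1)\lambda_0$. So all the $\lambda_j$ are equal, and hence zero. Therefore $\lambda_0=w_j\neq0$, $N_0=\{j\}$ and $C_0=\emptyset$.

By (2.7), $M$ is the only minimal cut containing $j$. Hence $M\cap(V-j)=C_0=\emptyset$, and $j$ is a series component. This contradiction completes the proof. ∎

Now let $F$ be generic on $J$, and let there be at most one parallel component. Suppose that, for some constant $\kappa>0$,
$$\kappa\tilde g_D=g_D\quad\text{a.e. on }J\text{, for every cut }D. \tag{2.13}$$
By (2.2), $0<\tilde F_i<1$ on $J$. By (2.1), the functions $u_i=\log(\tilde F_i/F_i)$ satisfy
$$u'(C(D))=\eta(D)\,a(C(D))\quad\text{a.e., for every cut }D, \tag{2.14}$$
where
$$\eta(D)=\frac{\mu_D}{\kappa\tilde\mu_D}-1. \tag{2.15}$$
The linearization of this system at $u=0$, with $\kappa=1$, is (2.14) with
$$\eta(D)=-u(D)+\sum_{j\notin D}u_jF_j/S_j. \tag{2.16}$$

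**Theorem 2.4.** *Suppose that the system has no series component, has at most one parallel component, and is not elementary. Let $F$ be generic on $J$.*

*(a) If (2.13) holds, then $\tilde F_i=F_i$ on $J$ for every nonparallel component $i$. If there is a parallel component $o$, then $\kappa\tilde F_o=F_o$ on $J$. If there is none, then $\kappa=1$.*

*(b) The only locally absolutely continuous solution of (2.14) and (2.16) on $J$ is $u=0$.*

**Proof.** Put $\lambda=\log(1+\eta)$ in (a) and $\lambda=\eta$ in (b). At each time $\lambda(D)=c+w(D)$, where
$$w_i=\log\frac{F_i\tilde S_i}{S_i\tilde F_i}\ \text{ in (a)},\qquad w_i=-\frac{u_i}{S_i}\ \text{ in (b)}.$$
In both cases $w_i=0$ exactly when $u_i=0$. Comparing (2.14) for $D$ and $D+j$ shows that $u_j=0$ for exposed $j$.

By Lemma 2.2, each $u_i'$ is therefore a fixed linear combination of the right sides of (2.14). Thus $u'=T^{\mathsf T}a$, where $T$ is a rational function of $(F,z)$, with $z=\tilde F$ in (a) and $z=u$ in (b). So Lemma 2.1 applies to $z$. Equation (2.14) says that $(T1_{C(D)}-\eta(D)1_{C(D)})\cdot a=0$, and hence
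$$T1_{C(D)}=\eta(D)1_{C(D)}\quad\text{on }J.$$

Suppose that $u_i\not\equiv0$ for some nonparallel $i$. Pass to a subinterval on which this $u_i$ never vanishes and every other $u_j$ vanishes either identically or nowhere. If $u_j\equiv0$, then $Te_j\cdot a=0$, and Lemma 2.1 gives $Te_j=0$. Thus (2.5) holds in case (b). In case (a), Lemma 2.2 shows that $T$ is diagonalizable with eigenvalues greater than $-1$, and (2.5) holds for the matrix $\log(I+T)$.

Lemma 2.3 now supplies a set $B$ at each time. There are finitely many possible sets, and each serves on a closed set of times, so one of them serves on a subinterval. There, for all $i\in B$, one has $w_i=\omega\ne0$ and $u_i'=\beta a_i$, where $\beta=T_{ii}$ does not depend on $i$. Differentiation gives $-\omega'=\zeta_ia_i$, with
$$\zeta_i=\frac{1+\beta}{\tilde S_i}-\frac1{S_i}\ \text{ in (a)},\qquad \zeta_i=\frac{\beta-\omega F_i}{S_i}\ \text{ in (b)}.$$
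Lemma 2.1, applied to $\zeta_ia_i-\zeta_ja_j=0$, shows that $\zeta_i=0$ for $i\in B$. In case (a), $S_i/\tilde S_i=1+(e^{-\omega}-1)F_i$. So in both cases the $F_i$, $i\in B$, coincide on an interval. The relation $f_i-f_j=0$ then contradicts Lemma 2.1.

Hence $u_i=0$ for every nonparallel $i$, and $\eta(D)$ does not depend on the cut $D$. If there is no parallel component, (2.14) gives $\eta=0$. If $o$ is parallel, apply (2.14) to $E$ and to a minimal cut $M$, which strictly contains $\{o\}$. This gives $\eta a_o=\eta\,a(M)$, so again $\eta=0$. The remaining assertions follow from (2.15) and (2.16). ∎

## 3. Truncated observations

Suppose that a system is recorded only if it fails at an age in $J=(\sigma,\tau)$, where $0<\sigma<\tau$. Nothing is known about the other systems, including their number. The data then follow the conditional law of $(X,\Delta)$ given $X\in J$. Say that $F$ is *identified* if every absolutely continuous $\tilde F$ with the same conditional law agrees with $F$ on $J$.

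**Theorem 3.1.** *(a) If the system has no series component and no parallel component, and is not 2-out-of-$k$, then every $F$ that is generic on $J$ is identified.*

*(b) For every other coherent system, no regular $F$ is identified.*

**Proof.** Equality of the conditional laws is (2.13), so (a) follows from Theorem 2.4(a).

For (b) it suffices to construct $\tilde F$ on $[\sigma,\tau]$, since it can then be extended. If $i$ is a parallel component, replace $F_i$ by $cF_i$, where $0<c<1$. If $i$ is a series component, replace $S_i$ by $cS_i$. In either case every $g_D$ is multiplied by $c$.

A 2-out-of-$k$ system has only the $k$ fatal cuts $E-j$, whose indicator vectors form a basis. With $\kappa=1$, (2.14) and (2.15) are therefore an ordinary differential equation for $u$, which is Lipschitz near its solution $u=0$. A small nonzero value of $u(\sigma)$ gives a solution with $u$ and $u'$ uniformly small. The functions $\tilde F_i=F_ie^{u_i}$ are then increasing, take values in $(0,1)$, and satisfy (2.13). ∎

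Part (a) covers the bridge structure and the $r$-out-of-$k$ systems with $3\le r<k$, for example. In all the systems it covers, the recorded failures also determine $P(X\le\sigma)$ and $P(X\in J)$ when $F$ is generic, because these are functions of $F(\sigma)$ and $F(\tau)$.

## 4. Censored observations

Now suppose that new systems are put on a test which ends at time $\tau$. For a system that fails during the test, $(X,\Delta)$ is observed. For the others it is known only that $X>\tau$. The law of an observation is equivalent to the densities $g_D$ on $(0,\tau)$. Put
$$\delta=\delta(\tilde F,F)=\sum_D\int_0^\tau|\tilde g_D-g_D|.$$

Call a system *exceptional* if it has at least two parallel components, or consists of one component in parallel with a 2-out-of-$(k-1)$ system. The second family satisfies Nowik's condition. Its smallest member is a series pair backed up by a third component.

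Below, $|\cdot|$ is a norm on $\mathbb R^k$, and $K$ denotes constants that do not depend on $\tilde F$.

**Theorem 4.1.** *(a) Suppose that the system is not exceptional and that $F$ is regular and generic on $(0,\tau)$. For every compact interval $I\subset(0,\tau)$ there is a constant $K$ such that*
$$\int_I|\tilde F-F|\le K\,\delta(\tilde F,F) \tag{4.1}$$
*for all absolutely continuous $\tilde F$. In particular, $F$ is identified on $[0,\tau]$.*

*(b) If the system is exceptional, then for every regular $F$ there is an absolutely continuous $\tilde F$ with $\delta(\tilde F,F)=0$ which differs from $F$ on $[0,\tau]$.*

**Proof of (a).** It suffices to consider small $\delta$. By (2.2), the $\tilde S_i$ are then bounded away from zero on $[0,\max I]$, and the $\tilde F_i$ are bounded away from zero on $I$. For exposed $j$, (2.4) gives
$$g_D\Big|\frac{\tilde F_j}{\tilde S_j}-\frac{F_j}{S_j}\Big|\le|\tilde g_{D+j}-g_{D+j}|+\frac{\tilde F_j}{\tilde S_j}|\tilde g_D-g_D|.$$
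Since $g_D$ is bounded away from zero on $I$,
$$\int_I|\tilde F_j-F_j|\le K\delta\qquad(j\text{ exposed}). \tag{4.2}$$

*Case 1: there is a series component $i$.* Every nonseries component $j$ is exposed, because $C(\{i,j\})=\{i\}$. For any series component $i$,
$$\sum_{D\ni i}g_D(t)=h_i(t)P(X>t).$$
The two versions of $P(X>t)$ differ by at most $\delta$, and the true one is bounded away from zero. Hence $\int_0^\tau|\tilde h_i-h_i|\le K\delta$. Together with (4.2), this proves (4.1).

*Case 2: the system is 2-out-of-$k$, $k\ge3$.* This case uses the integral equations of Meilijson (1981). Put $W_j=\prod_{i\ne j}F_i$, so that $W_j(t)=\int_0^tg_{E-j}/S_j$. Let $d=\max_j|\tilde W_j-W_j|$. Since $g_{E-j}(x)\le Kx^{k-2}$,
$$d(t)\le K\delta+K\int_0^tx^{k-2}|\tilde F(x)-F(x)|\,dx,\qquad t\le\max I.$$
If $x^{k-1}\ge K_0\delta$ with $K_0$ large, then $W_j(x)$ and $\tilde W_j(x)$ both lie between positive multiples of $x^{k-1}$. The vector $\log F$ is a linear function of the vector $\log W$, so for these $x$,
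$$x^{k-2}|\tilde F(x)-F(x)|\le Kd(x).$$
The smaller values of $x$ contribute at most $K\delta$ to the integral. Gronwall's inequality gives $d\le K\delta$, and (4.1) follows.

*Case 3: all other nonexceptional systems.* These satisfy the hypotheses of Theorem 2.4. If (4.1) fails, there is a sequence $F^n$ for which $\delta_n=\delta(F^n,F)$ is $o\big(\int_I|F^n-F|\big)$. In particular $\delta_n\to0$.

On $I$, the functions $a_i^n\le g^n_{M_i}/\mu^n_{M_i}$ are uniformly integrable. So a subsequence of $F^n$ converges uniformly on $I$ to an absolutely continuous limit. The integrated form of $a^n(C(D))=g_D^n/\mu_D^n$ passes to the limit, which therefore satisfies (2.13) on the interior of $I$ with $\kappa=1$. By Theorem 2.4(a), the limit is $F$.

Let $u_i^n=\log(F_i^n/F_i)$, $\varepsilon_n=\int_I|u^n|$ and $v^n=u^n/\varepsilon_n$. Then $u^n\to0$ uniformly on $I$, $\delta_n=o(\varepsilon_n)$, and
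$$(u^n)'(C(D))=\frac{g_D^n-g_D}{\mu_D^n}+\Big(\frac{\mu_D}{\mu_D^n}-1\Big)a(C(D)). \tag{4.3}$$
Hence the functions $v^n(C(D))$ are bounded in $L_1(I)$ and in total variation, and so are relatively compact in $L_1(I)$. By (4.2), $v_j^n\to0$ in $L_1(I)$ for exposed $j$. By Lemma 2.2, a subsequence of $v^n$ converges in $L_1(I)$ to some $v$ with $\int_I|v|=1$.

Divide (4.3) by $\varepsilon_n$. The right side converges in $L_1(I)$ to $\eta(D)a(C(D))$, where $\eta$ is given by (2.16) with $v$ in place of $u$. Thus $v$ has an absolutely continuous version which solves the linearized system. This contradicts Theorem 2.4(b). ∎

**Proof of (b).** If components 1 and 2 are both parallel, replace $F_1,F_2$ on $[0,\tau]$ by $cF_1,F_2/c$, with $c$ near 1. This does not change (2.1).

In the remaining case, label the parallel component 0 and the others $1,\dots,m$. The fatal cuts are $E$, with $C(E)=\{0\}$, and $E-j$ for $1\le j\le m$. Put $p=1/(m-1)$ and $W_j=\prod_{i\ne j}F_i$. Seek $\tilde F_i=F_ie^{u_i}$, using the coordinates $u_0$ and $q_j=u(E-j)$. Then
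$$U:=u(E)=p\Big(\sum_jq_j-u_0\Big),\qquad u_j=U-q_j.$$
For a constant $c$, consider the equations
$$q_j(t)=\log\Big\{\frac1{W_j(t)}\int_0^t\frac{S_j}{1-F_je^{u_j}}\,dW_j\Big\},$$
$$u_0(t)=F_0(t)^p\Big\{c+\int_0^tF_0^{-p-1}\Big(e^{-U}-1+U-p\sum_jq_j\Big)dF_0\Big\}.$$
The first gives $\tilde g_{E-j}=g_{E-j}$. The second gives $u_0'=(e^{-U}-1)a_0$, which is $\tilde g_E=g_E$.

Give the continuous functions $(u_0,q)$ on $(0,t_0]$ the norm
$$\sup_t\Big(t^{-p}|u_0(t)|+t^{-p-1/2}\sum_j|q_j(t)|\Big).$$
By regularity, $F_i(t)$ lies between positive multiples of $t$, and $f_0$ is bounded. On the unit ball, the right sides of the equations therefore have Lipschitz constant $O(t_0^{1/2}+t_0^p)$. They map zero to $(cF_0^p,0)$. Fix $t_0$ small. For every small $c\neq0$, the contraction principle gives a nonzero solution of norm $O(|c|)$.

The $m+1$ vectors $1_{C(D)}$, $D$ fatal, form a basis. So on $[t_0,\tau]$, (2.14) and (2.15) with $\kappa=1$ form a differential equation that is Lipschitz near $u=0$. The solution extends to $(0,\tau]$ with $u=O(|c|)$ uniformly. By (2.14), $|u_i'|\le K|c|/t$, while $a_i\ge1/(Kt)$. For small $c$, each $\tilde F_i$ is therefore increasing and absolutely continuous, with $\tilde F_i(0)=0$ and $\tilde F_i(\tau)<1$. ∎

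**Example.** Genericity cannot be omitted from Theorem 3.1(a) or Theorem 4.1(a). Put the series pair $\{1,2\}$ in parallel with the series pair $\{3,4\}$, and let $F_1=F_2=G$ and $F_3=F_4=H$. Up to symmetry within the pairs, the observed densities are
$$g_{\{1,3\}}=(1-G)(1-H)(GH)',\qquad g_{\{1,2,3\}}=G^2(1-H)H',\qquad g_{\{1,3,4\}}=H^2(1-G)G'.$$
Take $H$ exponential, and define $G<H$ on $(0,\tau]$ by
$$1/G+\log G=1/H+\log H+1.$$
Both distributions are regular, and differentiation shows that the last two densities are equal. Interchanging $G$ and $H$ therefore leaves the law of the data unchanged.

## 5. Posterior distributions

Let $\Pi$ be the prior (2.3) in which the $Y_{il}$ are independent gamma processes with constant scales. Assume that their shape measures have densities bounded away from zero and infinity on $[0,\tau]$. Assume also that the shape measure of each $Y_{i2}$ has finite positive mass on $(\tau,\infty)$. The data are $n$ independent observations censored at $\tau$, as in Section 4.

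Let $\mathcal F$ be the class of $F$ that are generic on $(0,\tau)$ and satisfy $h_i=\varphi_i+\psi_i$ on $[0,\tau]$. Here $\varphi_i$ is bounded and nondecreasing with $\varphi_i(0)=0$, and $\psi_i$ is bounded and nonincreasing with $\psi_i(\tau)>0$. Members of $\mathcal F$ are regular, and $\Pi$-almost every $F$ belongs to $\mathcal F$.

**Theorem 5.1.** *Suppose that the system is not exceptional and that the true $F$ belongs to $\mathcal F$. Let $\varepsilon_n=(\log n/n)^{1/3}$. For every compact interval $I\subset(0,\tau)$ there is a constant $L$ such that*
$$\Pi\Big(\int_I|\tilde F-F|>L\varepsilon_n\ \Big|\ \text{data}\Big)\to0$$
*in probability. The posterior mean $\hat F$ satisfies $\int_I|\hat F-F|=O_P(\varepsilon_n)$.*

**Proof.** The rate for the observed law is obtained by the method of Ghosal, Ghosh and van der Vaart (2000). The estimates are of the kind used for monotone densities by Birgé (1987) and Salomond (2014). Write $\varepsilon=\varepsilon_n$, so that $\varepsilon^{-1}\log n=n\varepsilon^2$.

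*Prior mass.* Take a grid on $[0,\tau]$ with mesh of order $\varepsilon^3$. Retain $0$, $\tau$, and the endpoints of those cells in which some $\varphi_i$ or $\psi_i$ crosses a multiple of $\varepsilon$. The resulting partition has $O(1/\varepsilon)$ cells. Outside cells of total length $O(\varepsilon^2)$, all these functions oscillate by at most $\varepsilon$ on each cell.

Require the mass of $Y_{i1}$ on each cell to exceed the increase of $\varphi_i$ by an amount in $[\varepsilon^2,2\varepsilon^2]$. Require the same of $Y_{i2}$ and the decrease of $\psi_i$, and of $Y_{i2}(\tau,\infty)$ and $\psi_i(\tau)$. These are $O(1/\varepsilon)$ conditions on independent gamma variables with shapes between $\varepsilon^3/K$ and $K$. Each has probability at least $\varepsilon^K$, so together they have probability at least $e^{-Kn\varepsilon^2}$.

On this event, $1/K\le\tilde h_i\le K$ on $[0,\tau]$ and $\int_0^\tau(\tilde h_i-h_i)^2\le K\varepsilon^2$. The likelihood ratio of the component lifetimes, censored at $\tau$, is then bounded away from zero and infinity and has variance $O(\varepsilon^2)$. Both properties pass to the observed data by conditional expectation. So the Kullback–Leibler divergence and the second moment of the log likelihood ratio are $O(\varepsilon^2)$.

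By Lemma 8.1 of Ghosal, Ghosh and van der Vaart (2000), if both quantities are at most $r^2$ on a set of prior mass $\pi$, then the marginal likelihood ratio exceeds $\pi e^{-2nr^2}$ with probability at least $1-1/(nr^2)$. Hence, with probability tending to one,
$$\text{the marginal likelihood ratio exceeds }e^{-K_1n\varepsilon^2}. \tag{5.1}$$

*Tests.* Choose $\max I<\tau_1<\tau_2<\tau$. The true probabilities of the events $\{\tau_2<X<\tau,\ \Delta=D_i\}$ exceed some $2c>0$. By (2.2) and Hoeffding's inequality, their frequencies test $F$ against all $\tilde F$ with $\min_i\tilde S_i(\tau_2)<c$, with errors exponentially small in $n$. The prior probability that some $Y_{i2}(0,\infty)$ exceeds $n$ is also exponentially small in $n$.

For the remaining $\tilde F$, one has $\int_0^{\tau_2}\tilde h_i\le K$. On $[0,\tau_1]$, the increasing part of $\tilde h_i$ is therefore bounded by $K$. The decreasing part is bounded by $n$ and has integral at most $K$.

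Monotone functions with values in $[0,H]$ on an interval of length $l$ have an $L_1$ net of radius $\varepsilon Hl$ and cardinality at most $e^{K/\varepsilon}$ (van der Vaart and Wellner (1996, Theorem 2.7.5)). Apply this directly to the increasing part. For the decreasing part, discard an initial interval of length $O(n^{-2})$ and split the rest into $O(\log n)$ dyadic intervals. On each, take $H$ to be the value at the left endpoint, rounded up to an integer. There are $e^{O(\log^2n)}$ choices of these heights, and $\sum Hl\le K$ by monotonicity. This gives an $L_1(0,\tau_1)$ net for $\tilde h$ of radius $K_2\varepsilon$ and cardinality at most $e^{Kn\varepsilon^2}$.

By coupling the component lifetimes, the total variation distance between two laws censored at $\tau_1$ is at most the sum of the $L_1(0,\tau_1)$ distances between their failure rates. For each point of the net, choose an event that attains its total variation distance from the true law. Reject if the frequency of one of these events differs from its true probability by more than $L_0\varepsilon/4$, where $L_0\ge4K_2$. By Hoeffding's inequality, the error under $F$ is at most $2e^{(K-L_0^2/8)n\varepsilon^2}$. The error under any remaining alternative at distance at least $L_0\varepsilon$ is at most $2e^{-L_0^2n\varepsilon^2/8}$.

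*Conclusion.* Take $L_0$ large, and combine these bounds with (5.1) by Fubini's theorem and Markov's inequality. With probability tending to one, the posterior gives mass at most $e^{-n\varepsilon^2}$ to laws whose distance from the truth, after censoring at $\tau_1$, is at least $L_0\varepsilon$. Theorem 4.1(a), with $\tau_1$ in place of $\tau$, gives the first assertion. The second follows by Jensen's inequality, since the loss is bounded. ∎

For the second exceptional family, Theorem 4.1(b) shows that no member of $\mathcal F$ is identified. The prior nevertheless rules out the alternatives, because under it no two failure rates jump together.

**Theorem 5.2.** *If the system has at most one parallel component, the posterior is consistent in the supremum norm on $[0,\tau]$ at $\Pi$-almost every $F$. If two parallel components have the same prior, it is inconsistent at $\Pi$-almost every $F$.*

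**Proof.** The theorem of Doob (1949) gives consistency at almost every parameter in a Polish space, provided the law of one observation determines the parameter within a set of prior probability one. For nonexceptional systems this condition follows from Theorem 4.1(a).

For one component in parallel with a 2-out-of-$m$ system, use the labels of Section 4 and restrict to regular $F$ satisfying (G1). The density $g_E=f_0\prod_{j\ge1}F_j$ jumps exactly when $h_0$ does. At such a time no other failure rate jumps, so by (2.1),
$$\frac{g_{E-j}(t+)-g_{E-j}(t-)}{g_E(t+)-g_E(t-)}=\frac{S_j(t)}{F_j(t)}.$$
These times are dense. Hence the observed law determines $F_1,\dots,F_m$ on $[0,\tau]$, and then $g_E$ determines $F_0$.

If two parallel components have the same prior, the posterior is invariant under their interchange. Their true distributions differ on $[0,\tau]$ almost surely. A sufficiently small neighbourhood of the truth therefore has posterior probability at most $1/2$. ∎

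Three questions are left open. The constant in (4.1) depends on $F$ and comes from a compactness argument, so it is not explicit. The rate in Theorem 5.1 is an upper bound and is not claimed to be optimal. Finally, the nongeneric distributions at which identification fails, such as those of the Example, have not been classified.
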